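# Global Last-Iterate Guarantees for Distortion Learning on a Nonconvex Annulus

Claude

*Autonomous unpublished manuscript*

## Abstract

In distortion-based federated learning, a client protects its update by adding a vector whose norm lies between two bounds $l<u$. The vector can be learned by projected SGD. The feasible annulus is nonconvex, however, and the existing guarantee concerns only stationarity averaged over the trajectory. In this work, we prove a global bound for the last iterate of the same algorithm under the same assumptions. After $M$ exact steps, the optimality gap is $O(1/M)$ plus an explicit term that depends on the curvature of the loss. The bound extends to biased gradients. For a convex loss with one invariant direction, the extra term vanishes, and the last iterate has gap $O(1/M)$ and squared stationarity $O(1/M^2)$. For a convex loss with curvature at most $\kappa$ in all but a vanishing fraction of directions, the term is at most $(1+o(1))\kappa l^2/2$. A query lower bound shows that the constant $1/2$ is optimal.

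## 1. Introduction

Federated learning keeps data on the clients, but the shared updates can still reveal that data. A common defense is to distort each update. The distortion must be large enough to protect the data, and it should raise the loss as little as possible.

Zhang, Li, Li, Chen, Xia and Yang [1] cast this choice as the minimization of a smooth objective $\phi$ over an annulus. They solve it by projected SGD from a random point of the inner sphere. Their main result, Theorem 5.1 of [1], bounds the average squared stationarity by $O(1/M+\nu^2)$, where $\nu^2$ is the mean-square gradient error. As they note, it gives neither a last-iterate rate nor global optimality. Their bound on the utility gap, Corollary 5.1 of [1], needs a convex feasible set. It therefore excludes the annulus even when the loss is convex.

Both restrictions matter. The client releases the last iterate, and a stationary point on the inner sphere can be far from optimal even for a linear loss. This work obtains global last-iterate bounds without changing the algorithm.

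**Our Contributions.** First, we bound the optimality gap of the released distortion.

- Under the assumptions of [1], the last iterate is compared with the global minimum over the annulus (Theorem 5.1). The objective may be nonconvex and the gradients may be biased.
- For the random initialization of [1], we evaluate this bound in terms of curvature (Corollary 5.1). For convex losses with an invariant direction, such as softmax regression, the gap tends to zero at rate $O(1/M)$ almost surely.
- The terms due to curvature, nonconvexity and bias match a lower bound for randomized gradient methods. The curvature term has the optimal leading constant (Theorem 5.3).

Second, we strengthen the stationarity guarantee itself (Theorem 5.2).

- For every objective covered by [1], the noise floor falls from more than $10\nu^2$ to $(1+O(L\gamma))\nu^2$ for small step sizes $\gamma$. The constant $1$ is optimal.
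- For convex losses with an invariant direction and exact gradients, the averaged $O(1/M)$ rate becomes a last-iterate $O(1/M^2)$ rate.

## 2. Related Work

**Stationarity under Nonconvex Constraints.** Xu, Jin and Yang [2] bound average stationarity for stochastic proximal gradient methods with nonconvex regularizers, including indicators of closed sets. Davis, Drusvyatskiy and Shi [3] treat proximally smooth sets with unbiased single-sample oracles. Biased oracles are studied in [4, 5]. The results in [2, 3] apply to the annulus, but they do not bound the global gap.

**Global Convergence under Nonconvex Constraints.** Barber and Ha [6] prove linear convergence under restricted strong convexity, provided the method starts in a region where the gradient is small relative to that convexity. Balashov, Polyak and Tremba [7] use a Ležanski–Polyak–Łojasiewicz inequality, which rules out nonglobal stationary points in the initial sublevel set. For quadratic objectives, first-order methods globally solve problems on a ball [8, 9, 10] and on a sphere [11], and convex reformulations are available for the annulus [12]. Our analysis needs neither a quadratic objective nor a growth condition, and it allows nonglobal stationary points. We know of no earlier global rate for this iteration at this level of generality.

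**Relation to Earlier Techniques.** Lemma B.2 is a rescaled form of the classical three-point inequality; see [3] for a version on proximally smooth sets. Regions that depend on the initial point and are preserved by the iteration appear in the quadratic analyses [8, 9, 11]. The idea that spare dimensions make norm constraints benign is familiar from low-rank semidefinite programming [13]. Lemma B.1 completes the square in the descent argument of [1, 2], as is standard for unconstrained biased SGD [4]. Lemma D.1 is an annular form of the Lipschitz estimate for projections in [6, Lemma 4]. The lower bound uses the standard device of hiding a spherical cap. The new ingredient is a potential given by a ratio of two quadratics, in which the expansion caused by the projection cancels.

## 3. Preliminaries

**Training Framework.** We fix one client, one round and one mini-batch. The client computes a local model $\breve W\in\mathbb R^d$, with $d\ge2$, and releases $\breve W+\alpha$. With $\widehat{\mathcal L}$ the mini-batch loss, the utility loss and the objective in [1] are

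$$f(\alpha)=\widehat{\mathcal L}(\breve W+\alpha)-\widehat{\mathcal L}(\breve W),\qquad \phi(\alpha)=f(\alpha)-\lambda\|\alpha\|,\qquad\lambda\ge0 .$$

All norms are Euclidean. The privacy budget determines a radius $l>0$, and the feasible set is

$$\mathcal A=\{\alpha:\ l\le\|\alpha\|\le u\},\qquad l<u .$$

The algorithm of [1] takes $u=2l$.

*Table 1: Notations.*

| Notation | Meaning |
|---|---|
| $\phi_{\inf}$ | $\min_{\mathcal A}\phi$ |
| $N_{\mathcal A}(\alpha)$ | limiting normal cone of $\mathcal A$ at $\alpha$ |
| $\mathfrak s(\alpha)$ | $\operatorname{dist}(0,\nabla\phi(\alpha)+N_{\mathcal A}(\alpha))$ |
| $G_m$ | gradient estimate at step $m$ |
| $e_m$ | gradient error $G_m-\nabla\phi(\alpha_m)$ |
| $L,\ \gamma,\ q$ | smoothness constant, step size, and $q=L\gamma$ |

Expectations along the trajectory are conditional on the mini-batch and the initial point.

## 4. The Framework

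**Tangent Envelope.** To state one bound for convex and nonconvex objectives, we define

$$\bar\phi(y)=\max_{x\in\mathcal A}\{\phi(x)+\langle\nabla\phi(x),y-x\rangle\},\qquad y\in\mathbb R^d .$$

This uses $\phi$ only on $\mathcal A$. If $\phi$ is convex on $\mathbb R^d$, then $\bar\phi\le\phi$.

**Anchors.** We compare the trajectory with two points at once. One lies in the outer ball. The other lies beyond the tangent plane of the inner sphere at the initial point. Neither has to be feasible.

**Definition 4.1.** Let $\|\alpha_1\|=l$. A pair $(p,h)$ is an *anchor* with size $H\ge0$ and margin $\tau\ge0$ if

$$\|p\|\le u,\qquad \langle p,h\rangle=0,\qquad\|h\|\le H,\qquad\langle\alpha_1,p+h\rangle\ge(1+\tau)l^2 .$$

Its *level* and *excess* are

$$\Phi=\max\{\bar\phi(p),\bar\phi(p+h)\},\qquad\omega=\Phi-\phi_{\inf}.$$

An anchor may depend on $\phi$ and $\alpha_1$, and it is used only in the analysis. Its associated constants are

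$$K=u^2-l^2+2uH,\qquad K_0=\Big(\sqrt{H^2+u^2-l^2}-H\Big)^2,\qquad D=2u+H,$$

and, when $\tau>0$,

$$J=\frac{K^2}{2\tau l^2K_0},\qquad\Lambda=\frac{D^2J}{K}+\frac1{2(1-q)} .$$

The numbers $J$ and $\Lambda$ depend only on $u/l$, $H/l$, $\tau$ and $q$.

## 5. Algorithm and Global Guarantees

### 5.1 The Algorithm

We analyze the $L_2$ branch of Algorithm 2 in [1].

> **Algorithm 1 (distortion learning [1]).**
>
> 1. Draw $\zeta\in\mathbb R^d$ with i.i.d. centered Laplace coordinates, independently of the objective. Set $\alpha_1=l\zeta/\|\zeta\|$.
> 2. For $m=1,\dots,M$, set $z_m=\alpha_m-\gamma G_m$ and choose $\alpha_{m+1}\in\operatorname{Proj}_{\mathcal A}(z_m)$ measurably.
> 3. Return $\alpha_{M+1}$.

**Example 5.1 (A stationary point with a large gap).** Let $\phi(\alpha)=-c\langle v,\alpha\rangle$, where $\|v\|=1$ and $0<\gamma c<l$. Then $-lv$ is a fixed point of the exact iteration and $\mathfrak s(-lv)=0$, but its gap is $c(l+u)$. A global guarantee must therefore use the initialization.

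### 5.2 Main Results

Our standing assumption is that of Theorem 5.1 in [1].

**Assumption 5.1 (Smoothness and gradient error).** The function $\phi$ is differentiable near $\mathcal A$, and for all $x,y\in\mathcal A$,

$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\|\nabla\phi(y)-\nabla\phi(x)\|\le L\|y-x\| .$$

Given the past, $\|e_m\|^2$ has conditional mean at most $\nu^2$. The step size satisfies $0<q<1$.

**Theorem 5.1 (Global last-iterate bound).** *Let Assumption 5.1 hold, let $\|\alpha_1\|=l$, and fix any anchor. For every $M\ge1$:*

*(a) With exact gradients,*

$$\phi(\alpha_{M+1})-\phi_{\inf}\le\omega+\frac{K}{2\gamma M}.$$

*(b) If $\tau>0$, then for every realization of the errors,*

$$\phi(\alpha_{M+1})-\phi_{\inf}\le\omega+\frac K{\gamma M}+\Lambda\gamma\sum_{m=1}^M\|e_m\|^2 .$$

We next show that random initialization supplies an anchor. Its excess is controlled by the following parameters.

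**Assumption 5.2 (Curvature).** We have $\phi=f-\lambda\|\cdot\|$, where $f$ is differentiable on $\mathbb R^d$ and $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. There are a minimizer $p$ of $f$ over $\{\|\alpha\|\le u\}$, a subspace $\mathcal F\perp p$ of dimension $k\ge1$, and $\kappa\ge0$ such that

$$f(p+h)\le f(p)+\tfrac\kappa2\|h\|^2\qquad(h\in\mathcal F).$$

Every $f$ with an $L$-Lipschitz gradient on $\mathbb R^d$ satisfies this with $\rho=\kappa=L$ and $k=d-1$, because $\nabla f(p)$ is a multiple of $p$. If $\nabla^2f\preceq\Sigma$ for a fixed $\Sigma\succeq0$, we can also discard the top $r$ eigenvectors of $\Sigma$. This gives $k=d-r-1$ and $\kappa=\operatorname{tr}\Sigma/(r+1)$. If $f$ is invariant under translations along a subspace, we can choose $p$ orthogonal to that subspace and take $\kappa=0$.

**Example 5.2 (Softmax regression).** Consider a linear classifier with $C$ classes and cross-entropy loss on $B$ examples. The loss is convex and depends only on $BC$ logits. It is also unchanged when one vector is added to the weights of every class. Hence Assumption 5.2 holds with $\rho=\kappa=0$ and $k\ge\max\{d-BC,\ d/C\}$.

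**Corollary 5.1 (Random initialization).** *Fix $\tau\ge0$ and $\varepsilon\in(0,1)$. In each case below, with probability at least $1-11/(k\varepsilon^2)$, the initial point of Algorithm 1 has an anchor with margin $\tau$ and size*

$$H=\sqrt{\frac dk}\cdot\frac{(1+\tau)\sqrt{1+\varepsilon}\;l+\varepsilon u}{\sqrt{1-\varepsilon}}$$

*whose excess satisfies the stated bound.*

*(a) Under Assumption 5.1 alone, $k=d-1$ and $\omega\le3LuD$.*

*(b) If Assumption 5.2 also holds, $\omega\le\frac\kappa2H^2+\frac\rho2D^2+\lambda D$.*

*With probability one, the same bounds hold for some finite $H$ depending on $\alpha_1$.*

For $u=2l$, Theorem 5.1 and Corollary 5.1(b) have three consequences.

*Exact global convergence.* If $\rho=\kappa=\lambda=\nu=0$, then $\omega\le0$, so the last iterate has gap $O(1/M)$ almost surely. One invariant direction is enough.

*Convex losses in high dimension.* Let $\rho=\lambda=\nu=0$, $d\to\infty$ and $k/d\to1$. Take $\tau=0$ and $\varepsilon=d^{-1/3}$. With probability tending to one, for all $M$,

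$$\phi(\alpha_{M+1})-\phi_{\inf}\le(1+o(1))\left(\frac{\kappa l^2}2+\frac{7l^2}{2\gamma M}\right).\tag{1}$$

*Nonconvex losses and biased gradients.* Let $k\ge d/2$ and $\gamma=\min\{1/(2L),\,l/(\nu M)\}$. Take $\tau=1$ and $\varepsilon=1/2$. With probability at least $1-88/d$ over $\alpha_1$,

$$\mathbb E[\phi(\alpha_{M+1})]-\phi_{\inf}\le C_0\left(\frac{Ll^2}M+(\kappa+\rho)l^2+(\nu+\lambda)l\right),\tag{2}$$

where $C_0$ is an absolute constant.

The next theorem concerns the stationarity measure used in [1].

**Theorem 5.2 (Stationarity).** *Let Assumption 5.1 hold.*

*(a) For any $\alpha_1\in\mathcal A$ and $0\le n<M$, with $\Delta_n=\mathbb E[\phi(\alpha_{n+1})]-\phi_{\inf}$,*

$$\left(\frac1{M-n}\sum_{m=n+1}^M\mathbb E[\mathfrak s(\alpha_{m+1})^2]\right)^{1/2}\le\frac{1+3q}{1-q}\,\nu+(1+q)\sqrt{\frac{2\Delta_n}{\gamma(1-q)(M-n)}} .$$

*(b) Given an anchor with $\tau>0$, for every $n\ge1$,*

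$$\frac1n\sum_{m=n+1}^{2n}\mathbb E[\mathfrak s(\alpha_{m+1})^2]\le\frac{4(1+q)^2}{1-q}\left(\frac\omega{\gamma n}+\frac K{\gamma^2n^2}+\Lambda\nu^2\right)+2\left(\frac{1+3q}{1-q}\right)^2\nu^2 .$$

*(c) In the setting of (b), suppose that gradients are exact and that $\phi$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$. Then for $M\ge3$,*

$$\mathfrak s(\alpha_{M+1})^2\le\frac1{1-q}\max\left\{\frac{2\omega}\gamma,\ \frac{36J^3K}{\gamma^2M^2}\right\}.$$

For comparison, the bound in [1] on the mean square with $n=0$ is

$$\frac{8(1+q)^2\Delta_0}{\gamma(1-q)M}+\left(2+\frac{8(1+q)^2}{(1-q)^2}\right)\nu^2 .$$

Part (a) implies it through $(a+b)^2\le\frac43a^2+4b^2$, and it lowers the limiting coefficient of $\nu^2$ to $(1+3q)^2/(1-q)^2$. Part (b) replaces the initial gap by the excess $\omega$. In the exact global convergence regime above, part (c) gives the last-iterate rate $O(1/M^2)$.

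Our final result shows that the terms in $\kappa$, $\rho$ and $\nu$ are necessary.

**Theorem 5.3 (Lower bounds).** *Let $\kappa,\rho\in[0,L]$, $\nu\ge0$ and $0<\varepsilon<l/u$. Consider any randomized algorithm that makes at most $Q$ gradient queries in $\{\|\alpha\|\le u\}$ and returns $\widehat\alpha\in\mathcal A$.*

*(a) There are an objective and an oracle satisfying Assumptions 5.1 and 5.2, with $\lambda=0$ and $k=d-1$, such that with probability at least $1-(Q+1)e^{-d\varepsilon^2/2}$,*

$$\phi(\widehat\alpha)-\phi_{\inf}\ge\frac{\kappa+\rho}2(l-\varepsilon u)^2+\nu(l-\varepsilon u).$$

*(b) There are a linear objective and an oracle with error at most $\nu$ such that $\mathfrak s(\widehat\alpha)^2$ has mean at least $(1-1/d)\nu^2$.*

Take $\varepsilon=d^{-1/3}$ and $Q$ polynomial in $d$. Part (a) then shows that the term $\kappa l^2/2$ in (1) is optimal, including its constant. It also shows that $(\kappa+\rho)l^2+\nu l$ in (2) is optimal up to an absolute factor.

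## Appendix A. Broader Impact and Limitations

These results concern the per-round distortion problem, and we report no experiments. We make no new privacy claim. In particular, an attacker who knows the flat directions of the loss may be able to discount distortion placed in them.

For a strongly nonconvex loss, the term $\rho l^2$ can be large. Theorem 5.3 shows that this is unavoidable in the worst case. We do not claim that the transient rate $O(1/M)$ is optimal among all algorithms, and we have not optimized $J$ or $\Lambda$.

If the loss is convex and an invariant direction is known, one can instead minimize over the ball and then move along that direction. Algorithm 1 needs no knowledge of $\mathcal F$, $\kappa$ or $\rho$.

## Appendix B. Analysis for Theorem 5.1

Projection onto $\mathcal A$ is radial, so

$$z_m=t_m\alpha_{m+1},\qquad t_m=\|z_m\|/\|\alpha_{m+1}\|\ge0 .$$

This also holds when $z_m=0$. If $t_m<1$ then $\|\alpha_{m+1}\|=l$, and if $t_m>1$ then $\|\alpha_{m+1}\|=u$. Hence

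$$(1-t_m)\big(r^2-\|\alpha_{m+1}\|^2\big)\ge0\qquad\text{for all }r\in[l,u].\tag{3}$$

When $t_m<1$, the projection can expand distances, so the usual telescoping argument fails. We derive two inequalities with the same factor $t_m$ and take their ratio.

### B.1 Analysis for One Step

Write $R_m=(\alpha_m-\alpha_{m+1})/\gamma$ and $w_m=(1-q)R_m-e_m$.

**Lemma B.1.** *For every $m$,*

$$\phi(\alpha_m)-\phi(\alpha_{m+1})\ge\frac\gamma{2(1-q)}\big(\|w_m\|^2-\|e_m\|^2\big).$$

*Proof.* Expanding $\|\alpha_{m+1}-z_m\|^2\le\|\alpha_m-z_m\|^2$ gives $\langle G_m,R_m\rangle\ge\frac12\|R_m\|^2$. By smoothness,

$$\phi(\alpha_m)-\phi(\alpha_{m+1})\ge\gamma\langle G_m-e_m,R_m\rangle-\frac{\gamma q}2\|R_m\|^2\ge\frac{\gamma(1-q)}2\|R_m\|^2-\gamma\langle e_m,R_m\rangle .$$

The last expression equals the claimed bound. ∎

**Lemma B.2.** *For $y\in\mathbb R^d$ and $r\in[l,u]$, let $V(x)=\|x\|^2-2\langle x,y\rangle+r^2$. Then*

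$$t_mV(\alpha_{m+1})\le V(\alpha_m)-2\gamma\Big(\phi(\alpha_{m+1})-\bar\phi(y)-\|e_m\|\,\|\alpha_{m+1}-y\|\Big).$$

*Proof.* Substituting $\gamma G_m=\alpha_m-t_m\alpha_{m+1}$ and expanding verifies the identity

$$V(\alpha_m)-t_mV(\alpha_{m+1})=2\gamma\langle G_m,\alpha_{m+1}-y\rangle+\|\alpha_{m+1}-\alpha_m\|^2+(1-t_m)\big(r^2-\|\alpha_{m+1}\|^2\big).$$

The last term is nonnegative by (3). Smoothness and the definition of $\bar\phi$ give

$$\langle\nabla\phi(\alpha_m),\alpha_{m+1}-y\rangle\ge\phi(\alpha_{m+1})-\bar\phi(y)-\tfrac L2\|\alpha_{m+1}-\alpha_m\|^2 .$$

Insert this in the identity, apply Cauchy–Schwarz to the term containing $e_m$, and use $q<1$. ∎

### B.2 Analysis for the Ratio Potential

For the given anchor, define

$$P(x)=\|x\|^2-2\langle x,p\rangle+u^2,\qquad U(x)=2\langle x,p+h\rangle-\|x\|^2-l^2,$$

$$S(x)=P(x)+U(x)=u^2-l^2+2\langle x,h\rangle .$$

A subscript $m$ denotes evaluation at $\alpha_m$. We have $P(x)\ge\|x-p\|^2\ge0$ and $U_1\ge2\tau l^2$.

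Apply Lemma B.2 with $(y,r)=(p,u)$ and with $(y,r)=(p+h,l)$. Both choices of $y$ are within distance $D$ of every point of $\mathcal A$. Therefore

$$t_mP_{m+1}\le P_m-\eta,\qquad t_mU_{m+1}\ge U_m+\eta\tag{4}$$

for every real $\eta\le2\gamma\big(\phi(\alpha_{m+1})-\Phi-D\|e_m\|\big)$. Our potential is $\theta_m=U_m/S_m$.

**Lemma B.3.** *If $U_m\ge0$, then $K_0\le S_m\le K$. If, in addition, (4) holds and $U_m+\eta>0$, then $U_{m+1}>0$ and*

$$\theta_m+\eta/S_m\le\theta_{m+1}\le1 .$$

*Proof.* The bound $S_m\le K$ follows from $\|\alpha_m\|\le u$. Since $U_m\ge0$, we have $\|\alpha_m-p\|^2\le P_m\le S_m$. Using $h\perp p$,

$$S_m=u^2-l^2+2\langle\alpha_m-p,h\rangle\ge u^2-l^2-2H\sqrt{S_m}.$$

Thus $(\sqrt{S_m}+H)^2\ge H^2+u^2-l^2$, which gives $S_m\ge K_0$.

Next, $t_mU_{m+1}\ge U_m+\eta>0$ forces $t_m>0$ and $U_{m+1}>0$. On $\{a>0,\ b\ge0\}$, the function $a/(a+b)$ is at most one, nondecreasing in $a$, and nonincreasing in $b$. By (4),

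$$1\ge\theta_{m+1}=\frac{t_mU_{m+1}}{t_mU_{m+1}+t_mP_{m+1}}\ge\frac{U_m+\eta}{(U_m+\eta)+(P_m-\eta)}=\theta_m+\frac\eta{S_m}.\qquad∎$$

In particular, $\theta_1\ge\theta_*:=2\tau l^2/K$.

### B.3 Analysis for Theorem 5.1

*Proof of (a).* Let $\delta=\phi(\alpha_{M+1})-\Phi$. We may assume $\delta>0$. By Lemma B.1 the objective values are nonincreasing, so (4) holds with $\eta=2\gamma\delta$ for all $m\le M$. Starting from $U_1\ge0$, Lemma B.3 gives inductively $U_{m+1}>0$ and $\theta_{m+1}\ge\theta_m+2\gamma\delta/K$. Hence $1\ge\theta_{M+1}\ge2\gamma\delta M/K$. ∎

*Proof of (b).* Put

$$\mathcal E=\gamma\sum_{m=1}^M\|e_m\|^2,\qquad\delta=\phi(\alpha_{M+1})-\Phi-\frac{\mathcal E}{2(1-q)},\qquad\Lambda_0=\frac{D^2J}K=\frac{D^2}{\theta_*K_0}.$$

If $\delta\le\Lambda_0\mathcal E$, the claim holds. Assume $\delta>\Lambda_0\mathcal E$, so that $\delta>0$.

By Lemma B.1, step $j$ raises the objective by at most $\gamma\|e_j\|^2/(2(1-q))$. Thus $\phi(\alpha_{m+1})-\Phi\ge\delta$ for all $m\le M$. Since $2D\|e_m\|\le\delta+D^2\|e_m\|^2/\delta$, the inequalities (4) hold with

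$$\eta_m=\gamma\delta-\gamma D^2\|e_m\|^2/\delta .$$

For $1\le m\le M+1$, define

$$b_m=\theta_*+\frac{(m-1)\gamma\delta}K-\frac{\gamma D^2}{\delta K_0}\sum_{j<m}\|e_j\|^2 .$$

The subtracted term is at most $\theta_*\Lambda_0\mathcal E/\delta<\theta_*$. Hence $b_m>(m-1)\gamma\delta/K\ge0$.

We show by induction that $U_m>0$ and $\theta_m\ge b_m$. Both hold for $m=1$. If they hold for some $m\le M$, then $K_0\le S_m\le K$, and

$$\frac{U_m+\eta_m}{S_m}\ge b_m+\frac{\gamma\delta}K-\frac{\gamma D^2\|e_m\|^2}{\delta K_0}=b_{m+1}>0 .$$

Lemma B.3 now gives both statements for $m+1$.

It follows that $1\ge\theta_{M+1}>M\gamma\delta/K$. Thus $\delta<K/(\gamma M)$, which proves the claim. ∎

## Appendix C. Analysis for Corollary 5.1

*Proof.* In case (a), let $p$ minimize $\phi$ over $\mathcal A$ and set $\mathcal F=p^\perp$. In case (b), take $p$ and $\mathcal F$ from Assumption 5.2. Neither choice depends on $\zeta$. Let $\Pi$ be the orthogonal projector onto $\mathcal F$.

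**Construction.** Since $\zeta$ has a density, $\Pi\alpha_1\ne0$ almost surely. Set

$$h=\frac{\big((1+\tau)l^2-\langle\alpha_1,p\rangle\big)_+}{\|\Pi\alpha_1\|^2}\,\Pi\alpha_1 .$$

Then $(p,h)$ is an anchor with margin $\tau$ and any size $H\ge\|h\|$. Moreover,

$$\|h\|\le\frac{(1+\tau)l\|\zeta\|+|\langle\zeta,p\rangle|}{\|\Pi\zeta\|}.\tag{5}$$

**Size.** Rescale $\zeta$ so that its coordinates have variance one. Their fourth moment is then $6$, so

$$\mathbb E\|\Pi\zeta\|^2=k,\qquad\operatorname{Var}\|\Pi\zeta\|^2=2\|\Pi\|_F^2+3\sum_i\Pi_{ii}^2\le5k .$$

Likewise, $\|\zeta\|^2$ has mean $d$ and variance $5d$, and $\mathbb E\langle\zeta,p\rangle^2\le u^2$. By Chebyshev's inequality, the bounds

$$\|\Pi\zeta\|^2\ge(1-\varepsilon)k,\qquad\|\zeta\|^2\le(1+\varepsilon)d,\qquad|\langle\zeta,p\rangle|\le\varepsilon u\sqrt d$$

all hold except with probability at most $(5/k+6/d)/\varepsilon^2\le11/(k\varepsilon^2)$. Substitution in (5) gives the stated size.

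**Excess.** Let $x\in\mathcal A$ and $y\in\{p,p+h\}$, so that $\|y-x\|\le D$.

In case (a), $p$ minimizes $\phi$ on the sphere of radius $\|p\|$. Hence $\nabla\phi(p)$ is a multiple of $p$, and $\langle\nabla\phi(p),y-p\rangle=0$. Assumption 5.1 gives

$$\phi(x)+\langle\nabla\phi(x),y-x\rangle\le\phi(p)+\tfrac L2\|x-p\|^2+L\|x-p\|\,\|y-x\|\le\phi_{\inf}+2Lu^2+2LuD .$$

Since $D\ge2u$, we obtain $\omega\le3LuD$.

In case (b), convexity of $f+\frac\rho2\|\cdot\|^2$ gives

$$\phi(x)+\langle\nabla\phi(x),y-x\rangle=f(x)+\langle\nabla f(x),y-x\rangle-\lambda\frac{\langle x,y\rangle}{\|x\|}\le f(y)+\frac\rho2D^2+\lambda(u+H).$$

Combine this with $f(y)\le f(p)+\frac\kappa2H^2$ and $\phi_{\inf}\ge f(p)-\lambda u$. For the almost-sure statement, take $H=\|h\|$. ∎

## Appendix D. Analysis for Theorem 5.2

### D.1 Analysis for Parts (a) and (b)

*Proof.* The vector $(z_m-\alpha_{m+1})/\gamma=R_m-G_m$ is a proximal normal at $\alpha_{m+1}$, so it lies in $N_{\mathcal A}(\alpha_{m+1})$. Therefore

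$$\mathfrak s(\alpha_{m+1})\le\|\nabla\phi(\alpha_{m+1})-\nabla\phi(\alpha_m)+R_m-e_m\|\le q\|R_m\|+\|R_m-e_m\| .\tag{6}$$

Since $(1-q)R_m=w_m+e_m$ and $(1-q)(R_m-e_m)=w_m+qe_m$,

$$\mathfrak s(\alpha_{m+1})\le\frac{(1+q)\|w_m\|+2q\|e_m\|}{1-q}.$$

Summing Lemma B.1 and taking expectations gives

$$\frac1{M-n}\sum_{m=n+1}^M\mathbb E\|w_m\|^2\le\nu^2+\frac{2(1-q)\Delta_n}{\gamma(M-n)} .$$

Minkowski's inequality and $\sqrt{a+b}\le\sqrt a+\sqrt b$ now prove (a).

For (b), Theorem 5.1(b) gives $\Delta_n\le\omega+K/(\gamma n)+\Lambda\gamma n\nu^2$. Insert this in (a) with $M=2n$, and use $(a+b)^2\le2a^2+2b^2$. ∎

### D.2 Analysis for Part (c)

**Lemma D.1.** *For every $m$,*

$$\tfrac12(t_m+t_{m+1})\,\|\alpha_{m+2}-\alpha_{m+1}\|\le\|z_{m+1}-z_m\| .$$

*Proof.* Write $x=\alpha_{m+1}$, $x'=\alpha_{m+2}$, $t=t_m$ and $t'=t_{m+1}$. Expansion gives

$$2\langle t'x'-tx,\,x'-x\rangle=(t+t')\|x'-x\|^2+(t'-t)\big(\|x'\|^2-\|x\|^2\big).$$

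Add (3) at step $m$ with $r=\|x'\|$ to (3) at step $m+1$ with $r=\|x\|$. This shows that the last term is nonnegative. Cauchy–Schwarz completes the proof. ∎

*Proof of (c).* A convex function with an $L$-Lipschitz gradient satisfies

$$\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/L$$

by [15, Theorem 2.1.5]. Hence $x\mapsto x-\gamma\nabla\phi(x)$ is nonexpansive. The first inequality in (6) and Lemma D.1 give, respectively,

$$\mathfrak s(\alpha_{M+1})\le\|R_M\|,\qquad\tfrac12(t_m+t_{m+1})\|R_{m+1}\|\le\|R_m\| .\tag{7}$$

With exact gradients, Lemma B.1 reads

$$\|R_m\|^2\le\frac{2\big(\phi(\alpha_m)-\phi(\alpha_{m+1})\big)}{\gamma(1-q)} .\tag{8}$$

If $\phi(\alpha_M)\le\Phi$, then (8) gives $\|R_M\|^2\le2\omega/(\gamma(1-q))$, as required.

Suppose that $\phi(\alpha_M)>\Phi$. The proof of Theorem 5.1(a), with horizon $M-1$, shows that $t_m\ge U_m/U_{m+1}$ for $m\le M-1$. It also shows that $U_m>0$ and $\theta_m\ge\theta_*$ for $m\le M$. By Lemma B.3,

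$$K/J=\theta_*K_0\le U_m\le K\qquad(m\le M).$$

For $m\le M-2$, we have $\frac14(t_m+t_{m+1})^2\ge t_mt_{m+1}\ge U_m/U_{m+2}$. Thus (7) yields

$$\frac{\|R_{m+1}\|^2}{U_{m+1}U_{m+2}}\le\frac{\|R_m\|^2}{U_mU_{m+1}} .$$

For the final step, (7) and $t_M\ge0$ give $\|R_M\|\le2(U_M/U_{M-1})\|R_{M-1}\|$. Consequently, for every $m\le M-1$,

$$\|R_M\|^2\le\frac{4U_M^3}{U_{M-1}U_mU_{m+1}}\|R_m\|^2\le4J^3\|R_m\|^2 .$$

Let $n=\lfloor M/2\rfloor$. Summing (8), and using $\phi(\alpha_M)>\Phi$ and Theorem 5.1(a), we get

$$\sum_{m=n+1}^{M-1}\|R_m\|^2\le\frac{2\big(\phi(\alpha_{n+1})-\Phi\big)}{\gamma(1-q)}\le\frac K{(1-q)\gamma^2n}.$$

The sum has $M-1-n$ terms, and $n(M-1-n)\ge M^2/9$ for $M\ge3$. Hence

$$\|R_M\|^2\le\frac{36J^3K}{(1-q)\gamma^2M^2}.\qquad∎$$

## Appendix E. Analysis for Theorem 5.3

*Proof of (a).* For a unit vector $v$, define

$$g_v(x)=\frac\kappa2\|x\|^2-\frac{\kappa+\rho}2\big(\langle v,x\rangle-\varepsilon u\big)_+^2,\qquad\phi_v(x)=g_v(x)-\nu\langle v,x\rangle .$$

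The oracle returns $\nabla g_v(x)$, so its error has norm $\nu$.

For $h\perp v$, we have $\phi_v(sv+h)=\psi(s)+\frac\kappa2\|h\|^2$, where $\psi'$ is continuous and piecewise linear with slopes $\kappa$ and $-\rho$. Thus $\nabla\phi_v$ is $L$-Lipschitz, and $\phi_v+\frac\rho2\|\cdot\|^2$ is convex. Some minimizer over the ball is a multiple of $v$. Hence Assumption 5.2 holds with $\mathcal F=v^\perp$.

Draw $v$ uniformly from the unit sphere. Fix the random seed of the algorithm and run it with the reference oracle $x\mapsto\kappa x$. Its queries and output form at most $Q+1$ points of norm at most $u$, and these points do not depend on $v$. For a fixed unit vector $a$, the cap estimate [14, Lemma 2.2] states that

$$\Pr(\langle v,a\rangle\ge\varepsilon)\le e^{-d\varepsilon^2/2}.$$

So, with probability at least $1-(Q+1)e^{-d\varepsilon^2/2}$, all these points satisfy $\langle v,x\rangle\le\varepsilon u$.

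On this event the two oracles agree at each successive query, so the actual run equals the reference run. Then

$$\phi_v(\widehat\alpha)\ge\frac{\kappa l^2}2-\nu\varepsilon u,\qquad\phi_v(lv)=\frac{\kappa l^2}2-\frac{\kappa+\rho}2(l-\varepsilon u)^2-\nu l .$$

Since $lv\in\mathcal A$, subtraction gives the claimed gap. Averaging over the seed and $v$ shows that some fixed $v$ attains the stated probability. ∎

*Proof of (b).* Take $\kappa=\rho=0$ in the same construction. The oracle always returns zero, so $\widehat\alpha$ is independent of $v$. Every normal to $\mathcal A$ at $\widehat\alpha$ is a multiple of $\widehat\alpha$. Therefore

$$\mathfrak s(\widehat\alpha)^2\ge\nu^2\left(1-\frac{\langle v,\widehat\alpha\rangle^2}{\|\widehat\alpha\|^2}\right).$$

The right side has mean $(1-1/d)\nu^2$ over $v$ and the seed, so some fixed $v$ attains the bound. ∎
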